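\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LLM}{\mathrm{LLM}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\alg}{\texttt{LINVIT}}

\title{Why Does a Policy Prior Help RL? A Short Proof for LINVIT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) can assist reinforcement learning (RL) by supplying a policy toward which the learner is regularized. The main theorem of Zhang et al.\ (2024) states that their algorithm of this kind, \alg, finds an $\epsilon$-optimal policy in $\widetilde O(H^6SA^4/\epsilon^2)$ episodes. We prove it from three lemmas in place of eleven, and quote no concentration result beyond Hoeffding's inequality. The original argument obtains its linear dependence on $S$ from a total variation bound that is false. We obtain it by revealing the visit counts one binary digit at a time. The resulting bound is $\widetilde O(H^5SA^3\min\{1,H\epsilon_{\LLM}\}/\epsilon^2)$, where $\epsilon_{\LLM}$ bounds the KL divergence from the optimal policy to the prior. The printed theorem has two misprints, in the bonus and in a logarithm, and either one makes it false. We prove the form that appears in the original appendix.
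\end{abstract}

\section{Introduction}

A pretrained language model often proposes sensible actions, but it cannot be trusted to be optimal. Zhang et al.\ \cite{linvit} therefore use its policy only as a regularizer. Their algorithm \alg\ is optimistic value iteration with a Kullback--Leibler (KL) penalty, and their main theorem gives it a sample complexity that is linear in the number of states $S$.

Their proof has eleven lemmas. It brackets the regularized value between upper and lower estimates, derives smoothness of the soft maximum by convex duality, propagates the width of the bracket, and compares visit counts with pseudo-counts. Its linear dependence on $S$ rests on an incorrect estimate (Section~\ref{sec:theory}). The analysis of a nearly identical algorithm by Tiapkin et al.\ \cite{tiapkin} is quadratic in $S$. This leaves a question:
\begin{center}
\emph{Does the guarantee for \alg\ have a short proof\\ that keeps the linear dependence on $S$?}
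\end{center}

We give such a proof, organized around the squared Bellman residual of the optimistic estimate. A few lines show that this residual controls the suboptimality, with no bracket, duality or pseudo-counts. What remains is to bound the error of the empirical model on value functions computed from the same data. For this we observe that visit counts only increase, so their leading binary digits can evolve in few ways, while their trailing digits barely affect the values. The first step simplifies an argument of Zhao et al.\ \cite{zhao}. The second is a multiscale version of the profile argument of Z.~Zhang et al.\ \cite{profiles}.

\section{Background}

\paragraph{Reinforcement Learning.}
We consider an episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. Let $\cX$ be the set of step--state--action triples $x=(h,s,a)$, and let $d=|\cX|=HSA$. In a formula containing $x$, the letter $h$ denotes its step. Each triple has a known reward $r(x)\in[0,1]$ and an unknown next-state law $P_x$. We write $P_xf$ for the mean of $f$ under $P_x$, and $x_h=(h,s_h,a_h)$ along a trajectory. The expected return of a policy $\pi$ is $V_1^\pi(s_1)$, and an optimal policy $\pi^*$ attains $V_1^*(s_1)$. The symbol $\lesssim$ hides absolute constants only.

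\paragraph{Regularization Toward a Prior.}
Fix a policy $\pi^{\LLM}$ and $\lambda>0$. For $Q:\cX\to\mathbb{R}$, the soft maximum is
\begin{equation}\label{eq:soft}
(\Phi Q)_h(s)=\max_p\Bigl\{\E_{a\sim p}Q(h,s,a)-\lambda\KL\bigl(p\,\|\,\pi_h^{\LLM}(\cdot|s)\bigr)\Bigr\}
=\lambda\log\sum_a\pi_h^{\LLM}(a|s)\,e^{Q(h,s,a)/\lambda}.
\end{equation}
The maximizer is $p_Q(a)=\pi_h^{\LLM}(a|s)\,e^{(Q(h,s,a)-(\Phi Q)_h(s))/\lambda}$, because the expression in braces equals the right-hand side minus $\lambda\KL(p\|p_Q)$. The map $\Phi$ is monotone, fixes constants, and is $1$-Lipschitz in the sup norm. The regularized values vanish at step $H+1$ and satisfy
\begin{align*}
Q^\pi_\lambda(x)&=r(x)+P_xV^\pi_{\lambda,h+1},&
V^\pi_{\lambda,h}(s)&=\E_{a\sim\pi_h(\cdot|s)}Q^\pi_\lambda(h,s,a)-\lambda\KL\bigl(\pi_h(\cdot|s)\|\pi_h^{\LLM}(\cdot|s)\bigr),\\
Q^\star_\lambda(x)&=r(x)+P_xV^\star_{\lambda,h+1},&
V^\star_\lambda&=\Phi Q^\star_\lambda .
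\end{align*}
By backward induction, $Q^\pi_\lambda\le Q^\star_\lambda$ and $V^\pi_\lambda\le V^\star_\lambda$, and the starred values at step $h$ lie in $[0,H-h+1]$.

\section{Value Iteration with a Policy Prior}\label{sec:alg}

We now recall \alg\ \cite[Algorithm~1]{linvit}, which runs episodes $t=0,\dots,T$.

\paragraph{Model and Bonus.}
Let $n^t_x$ be the number of visits to $x$ before episode $t$. Let $P_{x,n}$ be the empirical law of the first $n$ successors of $x$, taken to be uniform if $n=0$. The bonus is
\begin{equation}\label{eq:bonus}
u(n)=\min\bigl\{2H,\ \kappa H\sqrt{L/n}\bigr\},\qquad u(0)=2H,\qquad L=\log(4HTS^2A/\delta).
\end{equation}
We allow any $\kappa\ge1$. The appendix of \cite{linvit} computes with $AH\sqrt{L/n}$, which is the case $\kappa=A$. Its main text prints $\max\{2H,\sqrt{L/n}\}$ instead. That is a misprint: it makes every optimistic estimate equal to $H$, so the output is $\pi^{\LLM}$ whatever the data.

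\paragraph{Value Estimates.}
Let $\clip$ be the projection onto $[0,H]$. Starting from $\oV^t_{H+1}=0$, the algorithm computes
\begin{equation}\label{eq:vi}
\oQ^t(x)=\clip\bigl(r(x)+P_{x,n^t_x}\oV^t_{h+1}+u(n^t_x)\bigr),\qquad \oV^t=\Phi\oQ^t .
\end{equation}
Let $\bar\pi^t$ be the policy that attains the maximum in \eqref{eq:soft} for $\oQ^t$. A pessimistic estimate $\uQ^t$ is formed by subtracting the bonus instead. We will need it only when $H=1$, where $\uQ^t(x)=\clip(r(x)-u(n^t_x))$.

\paragraph{Sampling and Output.}
At each step of episode $t$, the agent follows $\bar\pi^t$ with probability $1-1/H$, and otherwise takes an action maximizing $\oQ^t-\uQ^t$. The output $\hat\pi$ is the uniform mixture of $\bar\pi^1,\dots,\bar\pi^T$, whose value is the average of their values.

\section{Theory}\label{sec:theory}

The quality of the prior is measured as in \cite{linvit}.

\begin{definition}[Divergence between policies]
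$\KL(\pi\|\pi')=\E_\pi\sum_{h=1}^H\KL\bigl(\pi_h(\cdot|s_h)\,\|\,\pi'_h(\cdot|s_h)\bigr)$.
\end{definition}

With this notation, $V^\pi_{\lambda,1}(s_1)=V^\pi_1(s_1)-\lambda\KL(\pi\|\pi^{\LLM})$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\epsilon,\epsilon_{\LLM}>0$ and $\delta\in(0,1)$, and suppose that $\KL(\pi^*\|\pi^{\LLM})\le\epsilon_{\LLM}$. Run \alg\ with
\[
\lambda=\frac{\epsilon}{2\epsilon_{\LLM}},\qquad
T\ \ge\ \frac{C\kappa^2H^5SA\,L^2}{\epsilon^2}\,\min\{1,H\epsilon_{\LLM}\}.
\]
Then $V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

For $\kappa=A$, the first term of the minimum shows that $T=CH^6SA^4\log^2(HTSA/\delta)/\epsilon^2$ suffices, with a factor $HA$ to spare. This is the main theorem of \cite{linvit} with the value of $T$ given in its proof. The second term shows that this $T$ may also be multiplied by $\epsilon_{\LLM}$, which is the proportionality to the divergence announced there. Taking $\kappa=1$ makes the bound linear in $A$ as well.

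The statement printed in \cite{linvit} omits $T$ from the logarithm. When $1/\epsilon$ is at most a fixed power of $HSA/\delta$, this changes only the constant, and Theorem~\ref{thm:main} gives the printed bound. As $\epsilon\to0$ the printed bound is false, as an example in Appendix~\ref{app:log} shows.

The original proof relies on the claim that $P_{x,n}$ is within $A\sqrt{L/n}$ of $P_x$ in total variation. If $P_x$ is uniform and $n\le S/2$, that distance is at least $1/2$. The claim therefore fails for $4A^2L<n\le S/2$. The correct factor is of order $\sqrt S$, and using it leads to $S^2$. Granting the claim, our Lemma~\ref{lem:model} could be replaced by one line. Its proof is the cost of repairing this step, and the rest of our argument takes the place of the other ten lemmas.

\section{Related Work}

\noindent\textbf{KL-Regularized RL.}
The closest predecessor of \alg\ is \texttt{UCBVI-Ent+} \cite{tiapkin}, which solves the regularized problem in $\widetilde O(H^5S^2A/(\lambda\epsilon))$ episodes. The passage from regularized to unregularized values that ends our proof appears there and in \cite{linvit}. Zhao et al.\ \cite{zhao} showed that optimism alone bounds the regularized gap by squared errors along the learner's own policy; see also \cite{hong}. Lemma~\ref{lem:gap} is an inequality of that type. We replace their mean value argument by the classical second-order estimate for exponential weights \cite{bubeck}. Guarantees that take the better of a slow and a fast rate are known for bandits \cite{ji} and for MDPs with a generative model \cite{liu}.

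\vskip4pt
\noindent\textbf{Dependence on the Number of States.}
Lemma~\ref{lem:opt} is the optimism argument of Azar et al.\ \cite{azar}. Their treatment of the model error leaves a lower-order term in $S^2$, which is still present in the recent bound of \cite{zamir}. Z.~Zhang et al.\ \cite{profiles} removed this term for an algorithm that refreshes a row of its model only when the count doubles. We borrow their device of drawing all samples in advance, fixing the evolution of the counts (a \emph{profile}), concentrating jointly over all rows, and taking a union bound over profiles. Since \alg\ refreshes its model after every episode, it has too many profiles for that union bound. Our addition is to chain, in the sense of Dudley \cite{dudley}, over profiles of increasing precision. We have not seen this step in earlier work.

\section{Conclusion}

The guarantee for \alg\ follows from optimism, a second-order inequality for the soft maximum, and one estimate of the model error. For $H\ge2$ the proof uses neither the pessimistic values nor the choice of exploratory action. We have not tried to optimize the power of $H$.

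\begin{thebibliography}{99}\small
\bibitem{azar} M.~G. Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem{bubeck} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning} 5(1), 2012.
\bibitem{dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1, 1967.
\bibitem{hong} H.~Hong, Z.~Wang, Q.~Gu and H.~Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053, 2026.
\bibitem{ji} K.~Ji, Q.~Zhao, H.~Zhao, Q.~Di and Q.~Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.
\bibitem{liu} A.~Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
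\bibitem{tiapkin} D.~Tiapkin, D.~Belomestny, D.~Calandriello, \'E.~Moulines, et al. Demonstration-regularized RL. \emph{ICLR}, 2024. arXiv:2310.17303.
\bibitem{zamir} G.~Zamir, V.~Boone, M.~Zurek and Y.~Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
\bibitem{linvit} S.~Zhang, S.~Zheng, S.~Ke, Z.~Liu, W.~Jin, J.~Yuan, Y.~Yang, H.~Yang and Z.~Wang. How can LLM guide RL? A value-based approach. arXiv:2402.16181, 2024.
\bibitem{profiles} Z.~Zhang, Y.~Chen, J.~D. Lee and S.~S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, 2023.
\bibitem{zhao} H.~Zhao, C.~Ye, W.~Xiong, Q.~Gu and T.~Zhang. Logarithmic regret for online KL-regularized reinforcement learning. \emph{ICML}, 2025. arXiv:2502.07460.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Independently for each $x$, draw in advance a \emph{table} $\xi_{x,1},\xi_{x,2},\dots$ of independent samples from $P_x$, and let the $i$th visit to $x$ lead to $\xi_{x,i}$. This leaves the law of the interaction unchanged and defines $P_{x,n}$ for every $n$. The first lemma is optimism.

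\begin{lemma}\label{lem:opt}
With probability at least $1-\delta/3$, we have $\oQ^t\ge Q^\star_\lambda$ for all $t\le T$.
\end{lemma}
\noindent The proof is in \S\ref{app:opt}. Next, define the Bellman residual and its expected squared sum by
\[
e^t(x)=\bigl(\oQ^t(x)-r(x)-P_x\oV^t_{h+1}\bigr)_+\in[0,H],\qquad
\cE_t=\E_{\bar\pi^t}\sum_{h=1}^He^t(x_h)^2 .
\]
The expectation is over a fresh trajectory, so $\cE_t$ is determined before episode $t$.

\begin{lemma}\label{lem:gap}
If $\oQ^t\ge Q^\star_\lambda$, then
$V^\star_{\lambda,1}(s_1)-V^{\bar\pi^t}_{\lambda,1}(s_1)\le\min\bigl\{\sqrt{H\cE_t},\ H^2\cE_t/(2\lambda)\bigr\}$.
\end{lemma}
\noindent The proof is in \S\ref{app:gap}. The last lemma bounds the error of the empirical model.

\begin{lemma}\label{lem:model}
With probability at least $1-\delta/3$,
\[
R:=\sum_{x\in\cX}\sum_{n=1}^T\max_{t\le T}\bigl|(P_{x,n}-P_x)\oV^t_{h+1}\bigr|^2\lesssim H^3dL^2 .
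\]
\end{lemma}
\noindent The proof is in \S\ref{app:model}.

Let $W_t=\sum_he^t(x^t_h)^2\in[0,H^3]$, where $x^t_1,\dots,x^t_H$ are the triples visited in episode $t$. The argument of $\clip$ in \eqref{eq:vi} is nonnegative, so $e^t(x)\le u(n)+|(P_{x,n}-P_x)\oV^t_{h+1}|$ with $n=n^t_x$. Each $x$ is visited at most once with a given count $n$. Treating $n=0$ separately and using $\sum_{n\le T}1/n\le L$, we get
\begin{equation}\label{eq:W}
\sum_{t=1}^TW_t\le dH^2+2\kappa^2H^2dL^2+2R .
\end{equation}

Suppose that $H\ge2$, and let $\E_t$ denote expectation given the episodes before $t$. Every trajectory is at least $(1-1/H)^H\ge1/4$ times as likely in episode $t$ as under $\bar\pi^t$, so $\E_tW_t\ge\cE_t/4$. Since $e^{-y}\le1-y/2$ on $[0,1]$, this gives $\E_t\exp(-W_t/H^3)\le\exp(-\cE_t/(8H^3))$. Hence $\exp\bigl(\sum_t(\cE_t/8-W_t)/H^3\bigr)$ has mean at most $1$. By Markov's inequality, $\sum_t\cE_t\le8\sum_tW_t+8H^3\log(3/\delta)$ with probability at least $1-\delta/3$. On this event and that of Lemma~\ref{lem:model}, \eqref{eq:W} yields
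\begin{equation}\label{eq:B}
\sum_{t=1}^T\cE_t\le B:=C_0\kappa^2H^3dL^2
\end{equation}
for an absolute constant $C_0$. If $H=1$, then $e^t\le\oQ^t-\uQ^t$, and the action played maximizes this difference. Thus $\cE_t\le4u(n^t_{x})^2$ for $x=x^t_1$, and the same summation gives \eqref{eq:B} directly.

Finally, $V^*_1(s_1)\le V^{\pi^*}_{\lambda,1}(s_1)+\lambda\epsilon_{\LLM}\le V^\star_{\lambda,1}(s_1)+\epsilon/2$, while $V_1^{\bar\pi^t}(s_1)\ge V^{\bar\pi^t}_{\lambda,1}(s_1)$. We average Lemma~\ref{lem:gap} over $t$, using Lemma~\ref{lem:opt}, \eqref{eq:B} and the concavity of the square root. With probability at least $1-\delta$,
\[
V^*_1(s_1)-V^{\hat\pi}_1(s_1)\le\frac\epsilon2+\min\Bigl\{\sqrt{\frac{HB}{T}},\ \frac{H^2B\,\epsilon_{\LLM}}{\epsilon T}\Bigr\}.
\]
This is at most $\epsilon$ when $T\ge4HB\min\{1,H\epsilon_{\LLM}\}/\epsilon^2$, which is the hypothesis with $C=4C_0$.
\end{proof}

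\section{Proof of Auxiliary Lemmas}

We use Hoeffding's inequality in the following form. A sum of $n$ independent variables, each in an interval of length $b$, exceeds its mean by more than $y>0$ with probability at most $\exp(-2y^2/(nb^2))$.

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

\begin{proof}
The function $V^\star_\lambda$ is deterministic with values in $[0,H]$. By Hoeffding's inequality, outside an event of probability $dTe^{-2L}\le\delta/3$, we have $(P_x-P_{x,n})V^\star_{\lambda,h+1}\le u(n)$ for all $x$ and $0\le n\le T$. (This is automatic when $u(n)=2H$.) If $\oV^t_{h+1}\ge V^\star_{\lambda,h+1}$, the argument of $\clip$ in \eqref{eq:vi} is then at least $Q^\star_\lambda(x)\in[0,H]$, so $\oQ^t(x)\ge Q^\star_\lambda(x)$. As $\Phi$ is monotone, backward induction completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\begin{proof}
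Drop the index $t$ and write $\pi=\bar\pi^t$. Put $g=\oQ-Q^\star_\lambda$ and $w=\oQ-Q^\pi_\lambda$, so that $0\le g\le w$. At a given $(h,s)$, let $\E_a$ average over $a\sim\pi_h(\cdot|s)$. The KL terms in $\oV$ and $V^\pi_\lambda$ coincide, so
\begin{equation}\label{eq:first}
\oV_h(s)-V^\pi_{\lambda,h}(s)=\E_aw .
\end{equation}
Consequently $w(x_h)\le e(x_h)+\E_\pi[w(x_{h+1})\mid x_h]$, with $w=0$ at step $H+1$. Iterating gives $w(x_h)\le\E_\pi[\sum_{k\ge h}e(x_k)\mid x_h]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:square}
\E_\pi\,g(x_h)^2\le\E_\pi\,w(x_h)^2\le H\cE .
\end{equation}
Since $V^\star_\lambda\le\oV$, the first bound follows from \eqref{eq:first} and \eqref{eq:square} at $h=1$.

For the second bound, use the formula for the maximizer in \eqref{eq:soft}, followed by $\log y\le y-1$ and $\exp(-z)\le1-z+z^2/2$ for $z\ge0$:
\[
V^\star_{\lambda,h}(s)-\oV_h(s)=\lambda\log\E_a\exp(-g/\lambda)\le\E_a\bigl[-g+g^2/(2\lambda)\bigr].
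\]
Add \eqref{eq:first} and note that $(w-g)(x)=P_x(V^\star_{\lambda,h+1}-V^\pi_{\lambda,h+1})$. Unrolling over $h$ gives
\[
V^\star_{\lambda,1}(s_1)-V^\pi_{\lambda,1}(s_1)\le\frac1{2\lambda}\sum_{h=1}^H\E_\pi\,g(x_h)^2\le\frac{H^2\cE}{2\lambda}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:model}}\label{app:model}

\begin{proof}
Let $J=\lfloor\log_2T\rfloor+1\le2L$ be the number of binary digits of $T$. For a finite family $F$ of tuples $f=(f_h)_{h\le H+1}$ of functions of the state, set
\[
\|F\|^2=\sum_{x\in\cX}\sum_{n=1}^T\max_{f\in F}\bigl|(P_{x,n}-P_x)f_{h+1}\bigr|^2 .
\]

\noindent\textbf{Step 1: a fixed family.}
Suppose that $F$ is indexed by a deterministic set of size at most $M$. Suppose also that each $f_{h+1}$ takes values in $[-b,b]$ and depends only on the tables of steps after $h$. We claim that
\begin{equation}\label{eq:mgf}
\E\exp\bigl(\|F\|^2/(48b^2)\bigr)\le(3MT)^{dJ}.
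\end{equation}
By scaling, take $b=1$. Cut each table into dyadic blocks, and for $0\le k<J$ put
\[
Y_{x,k}=2^{-k/2}\max_{f\in F}\ \max_{2^k\le n<2^{k+1}}\Bigl|\sum_{i=2^k}^n\bigl(f_{h+1}(\xi_{x,i})-P_xf_{h+1}\bigr)\Bigr| .
\]
Block $k$ contains $2^k$ indices $n$, and each satisfies $|(P_{x,n}-P_x)f_{h+1}|\le2^{-k}\sum_{l\le k}2^{l/2}Y_{x,l}$. Since $(\sum_{i\ge0}2^{-i/2})^2<12$, the triangle inequality in $\ell_2$ gives
\[
\|F\|^2\le\sum_{x,k}\Bigl(\sum_{i=0}^{k}2^{-i/2}\,Y_{x,k-i}\Bigr)^2\le12\sum_{x,k}Y_{x,k}^2 .
\]
Condition on the tables of steps after $h$. The variables $Y_{x,k}$ of later steps are then fixed, and those of step $h$ are independent. For the latter, Hoeffding's inequality gives $\Pr(Y_{x,k}^2>y)\le2MTe^{-y/2}$, so that $\E\exp(Y_{x,k}^2/4)\le1+\int_1^\infty2MTv^{-2}\,dv\le3MT$. Integrating out steps $1,\dots,H$ in this order proves \eqref{eq:mgf}.

\medskip
\noindent\textbf{Step 2: trailing digits matter little.}
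For $m\in\{0,\dots,T\}^{\cX}$, let $V[m]$ be the value function computed by \eqref{eq:vi} with $m$ in place of $n^t$. Thus $\oV^t=V[n^t]$, and for fixed $m$ the function $V_{h+1}[m]$ depends only on the tables of steps after $h$.

Let $\rho_j$ keep the $j$ leading binary digits of an integer and set the others to zero. It acts on vectors coordinatewise. The map $\rho_j$ is nondecreasing, and
\[
\rho_0n=0,\qquad \rho_Jn=n\ \ (n\le T),\qquad \rho_{j-1}\rho_j=\rho_{j-1},\qquad 0\le n-\rho_jn\le2^{1-j}n .
\]
We claim that for all $m$, $h$ and $j\ge1$,
\begin{equation}\label{eq:lip}
\bigl\|V_h[m]-V_h[\rho_{j-1}m]\bigr\|_\infty\le b_j:=\min\{H,\ 12H^22^{-j}\}.
\end{equation}
All values lie in $[0,H]$, which gives the bound $H$ and settles $j=1$. For $j\ge2$, zero counts are unchanged, and a count $n\ge1$ becomes some $n'\ge1$ with $1-n'/n\le\eta:=2^{2-j}$. The law $P_{x,n}$ is a mixture giving weight $n'/n$ to $P_{x,n'}$, so the mean of a $[0,H]$-valued function moves by at most $H\eta$. The bonus moves by at most $2H\eta$, because $(n'/n)u(n')\le u(n)\le u(n')\le2H$. Averaging, $\clip$ and $\Phi$ are $1$-Lipschitz, so each of the $H$ steps adds at most $3H\eta$ to the error. This proves \eqref{eq:lip}.

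\medskip
\noindent\textbf{Step 3: leading digits have few histories.}
Fix $1\le j\le J$. The grid $G_j=\rho_j\{0,\dots,T\}$ has $q\le\min\{T,J2^j\}$ nonzero points, since each is determined by its length and leading digits. A \emph{staircase} is a path from the least to the greatest element of $G_j^{\cX}$ in which each move raises one coordinate to the next grid point. It makes $dq$ moves. Hence there are at most $d^{dq}$ staircases, each with at most $2dT$ points.

For a fixed staircase $\Gamma$, Step~1 applies to
\[
F_{j,\Gamma}=\bigl\{V[m]-V[\rho_{j-1}m]:m\in\Gamma\bigr\}
\]
with $b=b_j$ and $M=2dT$. Apply Markov's inequality to \eqref{eq:mgf} and take a union bound. With probability at least $1-\delta/3$, for all $j$ and all $\Gamma$,
\begin{equation}\label{eq:union}
\|F_{j,\Gamma}\|^2\le48b_j^2\bigl(dJ\log(6dT^2)+dJ2^j\log d+\log(3J/\delta)\bigr)\lesssim b_j^2\,2^jdL^2 .
\end{equation}

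Whatever the algorithm does, the vectors $\rho_jn^t$ are coordinatewise nondecreasing in $t$, so they all lie on one staircase $\Gamma_j$. In the decomposition
\[
\oV^t=V[0]+\sum_{j=1}^J\bigl(V[\rho_jn^t]-V[\rho_{j-1}n^t]\bigr),
\]
the $j$th summand therefore belongs to $F_{j,\Gamma_j}$. Since $u(0)=2H$, each $V_{h+1}[0]$ is constant and is annihilated by $P_{x,n}-P_x$. The triangle inequality and \eqref{eq:union} now give
\[
\sqrt R\le\sum_{j=1}^J\|F_{j,\Gamma_j}\|
\lesssim\sqrt d\,L\Bigl(\sum_{2^j\le H}H\,2^{j/2}+\sum_{2^j>H}H^2\,2^{-j/2}\Bigr)\lesssim H^{3/2}\sqrt d\,L.\qedhere
\]
\end{proof}

\section{Why the Logarithm Must Contain $T$}\label{app:log}

This example is not needed for Theorem~\ref{thm:main}. It illustrates the known cost of having $\log T$ in a bonus; see the discussion in \cite{zamir}.

Take $H=32$, one state, two actions and a uniform prior. All rewards are zero, except that action $1$ earns $64\epsilon$ at step $H$. Fix $\delta$, $\kappa$ and any $c>0$, let $T=\lceil c/\epsilon^2\rceil$, and let $\epsilon\to0$. Write $p_t$ for the probability that $\bar\pi^t$ takes action $2$ at step $H$. The output is suboptimal by $(64\epsilon/T)\sum_{t=1}^Tp_t$. Let $N$ be the number of episodes in which action $2$ is played at step $H$.

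Suppose first that $N\le T/16$. For $t\ge T/2$, action $1$ has been played at step $H$ at least $T/4$ times. For small $\epsilon$, the bonus of action $2$ then exceeds that of action $1$ by at least $2\kappa H\sqrt{L/T}\ge64\epsilon$, because $L\to\infty$ while $\epsilon^2T$ stays bounded. Hence $p_t\ge1/2$ for these $t$, and $\sum_tp_t\ge T/4$.

In general, episode $t$ plays action $2$ at step $H$ with conditional probability at most $p_t+1/32$. By Chebyshev's inequality for martingales, $N\le\sum_tp_t+3T/64$ with probability tending to $1$. On this event, $N>T/16$ forces $\sum_tp_t>T/64$.

In both cases the suboptimality exceeds $\epsilon$. So when $T$ is a constant multiple of $\epsilon^{-2}$, the failure probability tends to $1$, for any choice of $\lambda$.

\end{document}
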